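# Merging in Approximate Bayesian Forecasting: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasts based on approximate Bayesian computation (ABC) are commonly justified by a theorem of Frazier, Maneesoonthorn, Martin and McCabe (2019): if the exact and ABC posteriors are both consistent, then the two predictives merge in total variation. In this paper we seek the simplest proof of that result. As printed, the theorem is false, so it cannot be proved without amendment. Three matters are addressed: i) a two-line argument that yields merging once a continuity condition, used tacitly in the original proof, is stated; ii) the necessity of this condition if every consistent approximate posterior is to be covered; and iii) Gaussian examples showing that the printed assumptions do not imply merging, and that even with continuity they do not imply merging with probability one. The added condition holds in the integer autoregressive and moving average models used to illustrate the original theorem.

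*MSC2010 Subject Classification*: 62F15, 62F12, 62M20

## 1 Introduction

Approximate Bayesian computation (ABC) replaces evaluation of a likelihood by simulation, keeping those parameter draws whose simulated summary statistics fall close to the observed ones. The resulting posterior can differ markedly from the exact one. Under suitable conditions, however, it still concentrates on the true parameter (Frazier et al., 2018).

Frazier, Maneesoonthorn, Martin and McCabe (2019), hereafter FMMM, use the ABC posterior to construct a predictive distribution, a method they call approximate Bayesian forecasting (ABF). Their Theorem 1 asserts that consistency of the two posteriors makes the approximate and exact predictives merge, in the spirit of Blackwell and Dubins (1962). Related results exist for variational and loss-based posteriors (Wang and Blei, 2019; Loaiza-Maya et al., 2021; Frazier et al., 2025).

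The proof in FMMM moves to the Hellinger metric and applies Jensen's inequality to compare each predictive with the true one. It then splits each integral, joins the estimates by the triangle inequality, and returns to total variation. We instead compare the two predictives directly. Our only tool is that the integral of a non-negative function is at least its infimum over a set times the mass of that set.

Three questions guide the paper: i) How little is needed to prove merging? ii) Can the hypotheses of that proof be weakened? iii) Is consistency alone enough, as the printed theorem asserts? The answer to the last is no. **We therefore prove a corrected theorem, and disprove the literal one.** The corrected theorem covers every case in which the concentration property invoked in FMMM's proof holds.

Several of the ideas have precedents. Passing from posterior consistency to predictive consistency by restricting to a neighbourhood of the truth is standard; for the result with independent and identically distributed (i.i.d.) data, see Ghosh and Ramamoorthi (2003, Proposition 4.2.1). The closest recent argument that we know is Lemma 1 of McLatchie et al. (2024), on power posteriors. It follows the Hellinger route under an explicit Lipschitz condition which, for the Euclidean distance, implies our continuity condition. Our inequality is a localized form of the classical bound of Dobrushin (1956), by which two mixtures of a kernel are no further apart than the kernel's diameter. The contribution here is the direct use of such a bound, together with the necessity result and the counterexamples.

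Section 2 fixes notation. Section 3 states the merging theorem, its converse and the examples, and Section 4 concludes. The formal assumptions and all proofs are in the Appendix. No result of FMMM is used.

## 2 Exact and Approximate Bayesian Forecasting

The data $\mathbf y=(y_1,\dots,y_T)'$ have likelihood $p(\mathbf y|\theta)$, and $\theta\in\Theta\subseteq\mathbb R^{k}$ has prior $\Pi$. We write $\mathbb P$ for the law of the data under the true value $\theta_0$, and $\Pi[\cdot|\mathbf y]$ for the exact posterior.

Given a summary $\eta$ and a tolerance $\varepsilon_T\to0$, draw $\theta$ from $\Pi$ and pseudo-data $\mathbf z$ from $p(\cdot|\theta)$. The ABC posterior $\Pi[\cdot|\eta(\mathbf y)]$ is the law of $\theta$ given that $\eta(\mathbf z)$ lies within $\varepsilon_T$ of $\eta(\mathbf y)$. Both posteriors have densities with respect to $\Pi$.

Let $P(\cdot|\theta,\mathbf y)$ be the conditional law of $Y_{T+1}$, a probability kernel into a Euclidean space, and put $F_{\mathbf y}=P(\cdot|\theta_0,\mathbf y)$. The exact and approximate predictives are
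$$
P_{\mathbf y}=\int_\Theta P(\cdot|\theta,\mathbf y)\,d\Pi[\theta|\mathbf y],\qquad
G_{\mathbf y}=\int_\Theta P(\cdot|\theta,\mathbf y)\,d\Pi[\theta|\eta(\mathbf y)].
$$
They *merge* if $\rho_{TV}\{P_{\mathbf y},G_{\mathbf y}\}=\sup_B|P_{\mathbf y}(B)-G_{\mathbf y}(B)|\to0$ as $T\to\infty$. The supremum is unchanged if $B$ is restricted to a countable algebra $\mathcal A$ that generates the Borel sets.

## 3 Accuracy of ABF

### 3.1 Consistency and Continuity

For a Borel set $U\subseteq\Theta$, which may depend on the data, define
$$
c_T(U)=\max\big\{\Pi[U^c|\mathbf y],\ \Pi[U^c|\eta(\mathbf y)]\big\},
$$
$$
\omega_T(U)=\sup_{B\in\mathcal A}\Big\{\sup_{\theta\in U}P(B|\theta,\mathbf y)-\inf_{\theta\in U}P(B|\theta,\mathbf y)\Big\}.
$$
The first quantity is the posterior mass that escapes $U$. The second is the amount by which a forecast probability can vary within $U$. Suprema and infima over $\theta$ are essential ones with respect to $\Pi$, which makes them measurable in $\mathbf y$ by Fubini's theorem. We set $\omega_T(U)=0$ if $\Pi(U)=0$.

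Let $U_\delta=\{\theta\in\Theta:\|\theta-\theta_0\|\le\delta\}$. The substantive part of FMMM's hypothesis, restated as Assumption 1 in the Appendix, is consistency:
$$
c_T(U_\delta)\to0\ \text{ in probability, for every }\delta>0. \tag{1}
$$
The condition that we add, Assumption 2, is stochastic equicontinuity of the conditional predictive at $\theta_0$:
$$
\lim_{\delta\downarrow0}\ \limsup_{T\to\infty}\ \mathbb P\{\omega_T(U_\delta)>u\}=0\quad\text{for every }u>0. \tag{2}
$$

To see where continuity enters the original proof, let $\rho_H$ be the Hellinger metric, scaled to lie in $[0,1]$, and put
$$
H_\delta=\{\theta:\rho_H\{F_{\mathbf y},P(\cdot|\theta,\mathbf y)\}\le\delta\}.
$$
FMMM deduce $c_T(H_\delta)\to0$ from (1) and the fact that $\theta_0\in H_\delta$. But $H_\delta$ changes with $T$ and $\mathbf y$, and need not contain any fixed ball around $\theta_0$.

### 3.2 Merging of the Predictives

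**Theorem 1.** *For every $T$, $\mathbf y$ and $U$,*
$$
\rho_{TV}\{P_{\mathbf y},G_{\mathbf y}\}\ \le\ 1-\{1-c_T(U)\}\{1-\omega_T(U)\}\ \le\ c_T(U)+\omega_T(U). \tag{3}
$$
*Consequently:*

*(i) Under Assumptions 1 and 2, $P_{\mathbf y}$ and $G_{\mathbf y}$ merge in probability.*

*(ii) They merge with probability one if, almost surely, $c_T(U_\delta)\to0$ for every $\delta>0$ and $\lim_{\delta\downarrow0}\limsup_T\omega_T(U_\delta)=0$.*

*(iii) If $c_T(H_\delta)\to0$ for every $\delta>0$, in probability or almost surely, then they merge in the same sense, with no continuity condition.*

The idea is that each predictive must give any event, and also its complement, nearly the smallest probability that any $\theta\in U$ gives it. When $U$ is small, this leaves the predictives almost no room to disagree.

Part (iii) starts from exactly the property on which FMMM's argument rests, so nothing that their argument delivers is lost. The Hellinger metric appears only to make this comparison.

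The first bound in (3) holds for any two mixing distributions with densities, and in that generality it is sharp. Take Bernoulli forecasts with success probabilities $0$ and $\omega$ inside $U$, and $1$ outside. The mixtures with weights $(1,0,0)$ and $(0,1-c,c)$ are at distance $1-(1-c)(1-\omega)$.

### 3.3 Necessity of the Continuity Condition

A particular ABC scheme can merge without (2), for instance when $\eta$ is sufficient and $\varepsilon_T=0$. However, no weaker condition will serve if consistency is all that is known about the approximation.

Call a sequence of kernels $Q_T(\cdot|\mathbf y)\ll\Pi$ *consistent* if $Q_T(U_\delta^c|\mathbf y)\to0$ in probability for every $\delta>0$.

**Theorem 2.** *Suppose that the exact posterior is consistent. Then Assumption 2 holds if and only if $P_{\mathbf y}$ merges in probability with $\int P(\cdot|\theta,\mathbf y)\,dQ_T(\theta|\mathbf y)$ for every consistent sequence $Q_T$.*

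### 3.4 Illustrations

#### 3.4.1 Example: Gaussian Regression

Merging can fail for ordinary ABC posteriors in a smooth model. Consider
$$
y_t=\theta x_t+e_t,\qquad e_t\sim i.i.d.\ N(0,1),\qquad \Pi=N(0,1), \tag{4}
$$
with any deterministic tolerances $\varepsilon_T\to0$. The choice $\varepsilon_T=0$ is allowed.

**Theorem 3.** *In model (4), the following hold.*

*(i) Let $x_t=t$ and $\eta(\mathbf y)=n^{-1}\sum_{j=1}^{n}(y_{2j}-y_{2j-1})$, where $n=\lfloor T/2\rfloor$ and $T\ge2$. For every $\theta_0$, Assumption 1 holds, even with almost sure convergence in (1). Yet $\rho_{TV}\{P_{\mathbf y},G_{\mathbf y}\}\to1$ almost surely.*

*(ii) Let $x_t=1$ and $\theta_0=0$, and let $\eta(\mathbf y)$ be the mean of the last $m_T=\lceil\ln(T+1)\rceil$ observations. Then Assumptions 1 and 2 hold. Yet, almost surely,*
$$
\limsup_{T\to\infty}\rho_{TV}\{P_{\mathbf y},G_{\mathbf y}\}\ge2\Phi(1/2)-1>0,
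$$
*where $\Phi$ is the standard normal distribution function.*

FMMM's Theorem 1 claims merging with probability one under Assumption 1 alone, so each part contradicts it. In (i), the summary locates $\theta$ only to order $T^{-1/2}$, and the forecast multiplies this error by $T+1$. Part (ii) shows that consistency in probability does not give an almost sure conclusion. Indeed, FMMM's own proof concludes with convergence in probability.

#### 3.4.2 Example: Integer Autoregressive and Moving Average Models

For i.i.d. data, $\omega_T$ depends on neither $T$ nor $\mathbf y$. Both (2) and its almost sure form then hold whenever the model is continuous in total variation at $\theta_0$.

Appendix A.4 verifies (2) for the Poisson INAR(1) and invertible Gaussian MA(2) models studied by FMMM. In those models, Assumption 1 alone therefore gives merging in probability.

## 4 Discussion

Merging of approximate and exact predictives follows from one elementary inequality. Its two terms separate the concentration of the posteriors from the sensitivity of the forecast to the parameter, and consistency controls only the first.

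When the sensitivity grows with $T$, as it does with a trend, (3) can still be applied to shrinking balls $U_{\delta_T}$. In model (4) with $x_t=t$, for example, $\omega_T(U_\delta)\le2\delta(T+1)$, so concentration of both posteriors at a rate $\delta_T=o(1/T)$ suffices. In such settings the convergence rate of the summaries, and not only their consistency, matters for forecasting.

## A Proofs

**Assumption 1** (FMMM). For all $T$ and $\theta$, the likelihood is measurable in the data, positive and finite. A unique $\theta_0\in\Theta$ generates the data. Both posteriors are consistent, in the sense of (1).

**Assumption 2.** The conditional predictive satisfies (2).

### A.1 Theorem 1

**Proof.** Write $c=c_T(U)$. If $\Pi(U)=0$, then $c=1$ and (3) is trivial. Otherwise fix $B\in\mathcal A$, and let $m$ and $M$ be the infimum and supremum of $P(B|\theta,\mathbf y)$ over $U$. Each posterior gives $U$ mass at least $1-c$, so
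$$
G_{\mathbf y}(B)\ge(1-c)\,m,\qquad 1-P_{\mathbf y}(B)\ge(1-c)(1-M).
$$
Adding these, and using $M-m\le\omega_T(U)$, gives
$$
P_{\mathbf y}(B)-G_{\mathbf y}(B)\le1-(1-c)\{1-\omega_T(U)\}.
$$
Since $\mathcal A$ is closed under complements, the supremum over $B$ yields (3).

**Part (i).** By (3), for every $u>0$,
$$
\mathbb P\{\rho_{TV}\{P_{\mathbf y},G_{\mathbf y}\}>2u\}\le\mathbb P\{c_T(U_\delta)>u\}+\mathbb P\{\omega_T(U_\delta)>u\}.
$$
Let $T\to\infty$ and then $\delta\downarrow0$.

**Part (ii).** Take the same two limits in (3), along each sample path.

**Part (iii).** Repeat (i) or (ii) with $H_\delta$ in place of $U_\delta$. The standard inequality $\rho_{TV}\le\sqrt2\,\rho_H$ gives $\omega_T(H_\delta)\le2\sqrt2\,\delta$ for all $T$ and $\mathbf y$. ∎

### A.2 Theorem 2

**Proof.** Sufficiency is the proof of Theorem 1(i), with $Q_T$ in place of the ABC posterior.

Suppose that (2) fails. Since $\omega_T(U_\delta)$ is non-decreasing in $\delta$, there are $u,a>0$ and $T_1<T_2<\cdots$ such that each event $E_j=\{\omega_{T_j}(U_{1/j})>2u\}$ has probability greater than $a$.

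On $E_j$, there is a $B\in\mathcal A$ for which $P(B|\theta,\mathbf y)$ varies by more than $2u$ over $U_{1/j}$. Either its supremum exceeds $P_{\mathbf y}(B)+u$ or its infimum is below $P_{\mathbf y}(B)-u$. Replacing $B$ by its complement in the second case, we find that
$$
W=\{\theta\in U_{1/j}:P(B|\theta,\mathbf y)>P_{\mathbf y}(B)+u\}
$$
has positive prior mass. Take the first $B$ with $\Pi(W)>0$ in a fixed enumeration of $\mathcal A$. This choice is measurable in $\mathbf y$.

Set $Q_T=\Pi(\cdot\,|W)$ when $T=T_j$ and $E_j$ occurs, and $Q_T=\Pi[\cdot|\mathbf y]$ otherwise. For each $\delta>0$ we have $Q_T(U_\delta^c|\mathbf y)\le\Pi[U_\delta^c|\mathbf y]$ for all large $T$, so $Q_T$ is consistent. On $E_j$, however, its predictive gives $B$ probability greater than $P_{\mathbf y}(B)+u$. Merging in probability therefore fails. ∎

### A.3 Theorem 3

**Proof.** All parts of Assumption 1 other than (1) are immediate. We first describe the two posteriors.

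Put $S_T=\sum_{t\le T}x_t^2\ge T$. The exact posterior is normal with variance $1/(1+S_T)$. Its mean is $\theta_0S_T/(1+S_T)$ plus a centred normal variable of variance at most $1/T$. By the Borel–Cantelli lemma the mean tends to $\theta_0$ almost surely, so the exact posterior is almost surely consistent.

In both parts, $\eta(\mathbf z)\sim N(\theta,s_T^2)$ given $\theta$, with $s_T^2=2/n$ in (i) and $s_T^2=1/m_T$ in (ii). Let $k_T$ be the density of $\xi_T=s_TZ+\varepsilon_TV$, where $Z\sim N(0,1)$ and $V\sim U[-1,1]$ are independent. Then $k_T\le1/s_T$ and $\xi_T\to0$.

The acceptance probability at $\theta$ is $2\varepsilon_Tk_T(\theta-\eta(\mathbf y))$. With $\phi$ the standard normal density, the ABC posterior therefore has Lebesgue density
$$
q_T(\theta)=\frac{\phi(\theta)\,k_T(\theta-\eta(\mathbf y))}{\mathbb E_{\xi}\,\phi(\eta(\mathbf y)+\xi_T)}.
$$
By Bayes' rule, this formula also holds when $\varepsilon_T=0$.

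Along any sequence of $T$ on which $\eta(\mathbf y)\to b\in\mathbb R$, the denominator tends to $\phi(b)>0$. Hence, eventually along that sequence,
$$
q_T(\theta)\le C\,k_T(\theta-\eta(\mathbf y))\le C/s_T \tag{5}
$$
for a constant $C$. The first inequality shows that the ABC posterior concentrates at $b$.

**Part (i).** The differences $y_{2j}-y_{2j-1}$ are i.i.d. $N(\theta_0,2)$, so $\eta(\mathbf y)\to\theta_0$ almost surely. Thus (1) holds almost surely. By (5), the density of $G_{\mathbf y}$ eventually satisfies, uniformly in $x$,
$$
\int\phi(x-(T+1)\theta)\,q_T(\theta)\,d\theta\le\frac{C}{s_T(T+1)}=O(T^{-1/2}).
$$
In contrast, $P_{\mathbf y}$ is normal with variance $1+(T+1)^2/(1+S_T)\to1$. Let $I_T$ be the interval of length $T^{1/4}$ centred at its mean. Then $P_{\mathbf y}(I_T)\to1$ and $G_{\mathbf y}(I_T)\to0$ almost surely.

**Part (ii).** Here $\eta(\mathbf y)\to0$ in probability. Every subsequence has a further subsequence along which this convergence is almost sure, so (5) gives (1). Also $P(\cdot|\theta,\mathbf y)=N(\theta,1)$, so $\omega_T(U_\delta)\le2\delta$ and (2) holds.

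For each $m\ge2$, the integer interval $\{T:m_T=m\}$ has at least $e^{m-1}$ elements. It therefore contains $\lfloor e^{m-1}/m\rfloor$ disjoint blocks of $m$ consecutive times. The mean of the observations in one block is $N(0,1/m)$, and lies in $[1-1/m,1]$ with probability at least $(2\pi m)^{-1/2}e^{-m/2}$.

Over all blocks and all $m$, these events are independent and their probabilities have infinite sum. By the second Borel–Cantelli lemma, infinitely many of them occur almost surely. When $T$ is the last time in a block, $\eta(\mathbf y)$ equals the block mean. Hence, almost surely, $\eta(\mathbf y)\to1$ along a subsequence.

Take $B=(1/2,\infty)$, so that $P(B|\theta,\mathbf y)=\Phi(\theta-1/2)$. Along that subsequence, $G_{\mathbf y}(B)\to\Phi(1/2)$ by (5), whereas $P_{\mathbf y}(B)\to\Phi(-1/2)$. ∎

### A.4 Continuity in the INAR(1) and MA(2) Examples

It is enough to show that, for all $\theta,\theta'$ in a fixed ball around $\theta_0$,
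$$
\rho_{TV}\{P(\cdot|\theta,\mathbf y),P(\cdot|\theta',\mathbf y)\}\le L_T\|\theta-\theta'\|,\qquad\sup_T\mathbb E L_T<\infty. \tag{6}
$$
Then $\omega_T(U_\delta)\le2\delta L_T$ for small $\delta$, and Markov's inequality gives (2).

#### A.4.1 INAR(1)

Here $\theta=(\rho,\lambda)$, and $Y_{T+1}$ is the sum of independent $\mathrm{Binomial}(y_T,\rho)$ and $\mathrm{Poisson}(\lambda)$ variables. Suppose that $\rho_0<1$ and $\mathbb Ey_1<\infty$.

Coupling the Bernoulli trials one by one, and the Poisson variables by superposition, bounds the distance in (6) by $y_T|\rho-\rho'|+|\lambda-\lambda'|$. Take $L_T=1+y_T$. Its mean is bounded because $\mathbb Ey_T=\rho_0\,\mathbb Ey_{T-1}+\lambda_0$.

#### A.4.2 MA(2)

Let $y_t=e_t+\theta_1e_{t-1}+\theta_2e_{t-2}$, with $e_t\sim i.i.d.\ N(0,\sigma^2)$ and $\theta=(\theta_1,\theta_2,\sigma)$. Suppose that the true model is invertible, with $\sigma_0>0$. Below, $C$ denotes constants that do not depend on $T$.

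On a small closed ball around the true parameter, $\sigma^2|1+\theta_1e^{ix}+\theta_2e^{2ix}|^2$ lies in a fixed interval $[a,b]$ for all real $x$, with $0<a<b$. So do the eigenvalues of the covariance matrix $\Gamma$ of $\mathbf y$. Thus $R=I-\Gamma/b$ is five-diagonal, with operator norm at most $r=1-a/b$. The vector $\gamma=\mathrm{Cov}(\mathbf y,Y_{T+1})$ vanishes outside its last two coordinates. Both $R$ and $\gamma$ are bounded and Lipschitz in $\theta$, uniformly in $T$.

The conditional predictive is $N(w^{\top}\mathbf y,v)$, where
$$
w=\Gamma^{-1}\gamma=b^{-1}\sum_{j\ge0}R^j\gamma,\qquad v=\mathrm{Var}(y_1)-\gamma^{\top}w\ge\sigma^2 .
$$
The term $R^j\gamma$ vanishes outside its last $2j+2$ coordinates. By telescoping the product, its Lipschitz constant is at most $C(j+1)r^j$. Hence $v$ is Lipschitz uniformly in $T$, and $w^{\top}\mathbf y$ has Lipschitz constant at most
$$
K_T=C\sum_{j\ge0}(j+1)\,r^j\,\|\mathbf y^{(j)}\|,
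$$
where $\mathbf y^{(j)}$ consists of the last $\min(2j+2,T)$ observations. Since $\mathbb E\|\mathbf y^{(j)}\|\le C\sqrt{j+1}$, we have $\sup_T\mathbb EK_T<\infty$.

Finally, the derivatives of a normal density with respect to its mean and variance have $L^1$ norms at most $v^{-1/2}$ and $v^{-1}$. As $v$ is bounded away from zero on the ball, (6) holds with $L_T=C(1+K_T)$.
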